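# A doubly exponential threshold for behavioral differentiation in matching networks with shared attractiveness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Gelastopoulos (2026), two groups adjust their selectivity to reach target matching rates. When encounters are frequent, an arbitrarily small excess of demand on one side drives the groups to opposite extremes. We determine how much agreement about partners this conclusion tolerates. A partner's appeal is a shared attractiveness plus an independent private taste, which has the same continuous law in both groups.

Consider large groups of equal size with frequent encounters, attractiveness evenly spread over an interval of length $\lambda$, and common within-group targets that differ by a vanishing amount. Suppose that the taste tail has a doubly exponential index $\beta\in[0,\infty]$, as $\exp(-e^{\beta s})$ does. We prove that the groups' selectivities separate completely in the limit if and only if $\beta\lambda\le\log(1+\sqrt2)$. Gaussian tastes ($\beta=0$) therefore preserve separation for every $\lambda$, while bounded tastes ($\beta=\infty$) remove polarization for every $\lambda>0$. We also find the limiting selectivities in heterogeneous markets and give finite-market bounds for arbitrary continuous tastes. In a version with both components Gaussian and $n$ agents per group, most agents on the side in excess keep acceptance probabilities $n^{-o(1)}$ if and only if the excess demand is $n^{1-o(1)}$.

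## 1 Introduction

People who look for dates, interviews or apartments disagree about which options are best, but only in part. Some candidates appeal to almost everyone and others to few. An explanation of why one side of such a market is more selective than the other should be compatible with this partial agreement.

Gelastopoulos (2026) proposed an explanation based on feedback. Each agent adjusts an acceptance probability until matches arrive at a target rate. If the groups are homogeneous and males want slightly more matches than females, every male eventually accepts everyone. Females accept with probability of order $1/R$, where $R$ is the rate of encounters per agent. That theorem assumes uncorrelated preferences. Simulations in the same paper find similar polarization when attractiveness multiplies the probability of being accepted, and other forms of correlation are left for future work.

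Here we study a random utility form of correlation, with the following features:

1. Each agent has an attractiveness on which the opposite group agrees.
2. At every meeting, each party adds an independent private taste to the other's attractiveness. Tastes have the same law in both groups.
3. An agent accepts when this sum exceeds a personal standard, which adapts by the original feedback rule.

The mechanism behind our results is as follows. Only about one meeting in $R$ can end in a match. If a male accepts his typical partner with probability $R^{-\varphi}$, she must accept him with probability about $R^{-(1-\varphi)}$. Excess male demand forces $\varphi=0$, but only for the least attractive males who find matches. Further up the ranking, $\varphi$ can recover, at a speed set by the tail of the taste distribution.

For large markets with frequent encounters and bounded attractiveness, the critical tail turns out to be doubly exponential. Assuming that the tail has a well-defined index, we prove three things (Theorem 2.4).

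- With heavier tails, the groups' acceptance probabilities differ by a factor $R^{1-o(1)}$, however small the imbalance.
- With lighter tails, a vanishing imbalance has a vanishing effect on the standards of almost all agents.
- With doubly exponential tails, $\varphi$ solves an explicit differential equation.

In a symmetric market, the solution gives the threshold $\log(1+\sqrt2)$ for complete separation (Corollary 2.5). Theorem 2.2 locates the transition in that market without any tail assumption. Theorem 2.7 shows that the restriction to bounded attractiveness cannot be dropped.

### 1.1 Relation to the matching literature in economics

The closest results concern stable matching. Ashlagi, Kanoria and Leshno (2017) showed that one extra agent gives the short side a large advantage under uniformly random preferences. With a common component and bounded private components, Lee (2016) showed that most agents obtain nearly the same utility in all stable matchings. Agarwal and Cole (2023) sharpened this and confined the effect of imbalance to the bottom of the ranking. Wang (2026) reaches a related conclusion for Mallows preferences. Our light-tailed regime is the counterpart of these results for adaptive agents, and Lemma 3.1 adapts the counting idea of Lee and of Agarwal and Cole.

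At the other end, exponential tastes give multiplicative acceptance probabilities. A similar structure underlies the logit markets of Menzel (2015) and of Ashlagi, Braverman and Zhao (2023). Our contribution is to find, for the adaptive model, the boundary between these two kinds of behavior and to solve the model on that boundary, for imbalances of any positive size.

Several tools are borrowed. Proposition 2.1 combines the limit superior and limit inferior argument of Gelastopoulos with a monotone fixed point argument like that of Adachi (2003). We describe large markets by limiting joint distributions, as Greinecker and Kah (2021) do. Deriving sorting, and then a differential equation, from pairwise inequalities follows assignment theory (Becker, 1973; Sattinger, 1979; Legros and Newman, 2007).

## 2 Main results

### 2.1 Model description

There are $M$ males and $N$ females, and each male–female pair meets at rate $K$. Male $i$ has target rate $c_i>0$ and attractiveness $x_i$. Female $j$ has target rate $d_j>0$ and attractiveness $y_j$. A private taste $\xi$ has a continuous survival function $S(s)=\mathbb P(\xi>s)$. We write

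$$V=-\log S,\qquad q(\alpha)=\min\{s:S(s)\le\alpha\}\quad(0<\alpha<1),$$

so that $S(q(\alpha))=\alpha$.

As in the original model, the state of male $i$ is the probability $a_i\in[0,1]$ that he accepts a randomly encountered female. His *standard* $\theta_i$ is the smallest $\theta\in[-\infty,\infty]$ with

$$\frac1N\sum_jS(\theta-y_j)=a_i .$$

The standard $\tau_j$ of female $j$ is obtained from her acceptance probability $b_j$ in the same way. The pair $(i,j)$ matches at rate

$$m_{ij}=K\,S(\theta_i-y_j)\,S(\tau_j-x_i).$$

The dynamics are

$$\frac{da_i}{dt}=g_i\Big(\sum_jm_{ij}\Big),\qquad \frac{db_j}{dt}=h_j\Big(\sum_im_{ij}\Big),\tag{1}$$

projected onto $[0,1]^{M+N}$. The functions $g_i,h_j$ are Lipschitz, $g_i(m)$ has the sign of $c_i-m$, and $h_j(m)$ has the sign of $d_j-m$.

If attractiveness is constant, then $m_{ij}=Ka_ib_j$, which is the base model of Gelastopoulos. If tastes are standard exponential and $\theta_i\ge\max_jy_j$, male $i$ accepts female $j$ with probability $e^{-\theta_i}e^{y_j}$. This is the product form used in that paper's extension.

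Call an agent *satisfied* if their matching rate equals their target, and *non-selective* if their acceptance probability is $1$, so that their standard is $-\infty$. A state is an equilibrium exactly when nobody exceeds their target and every unsatisfied agent is non-selective. We denote equilibrium acceptance probabilities by $\hat a_i,\hat b_j$.

### 2.2 Analytical results

Equilibria continue to govern the long run.

**Proposition 2.1 (Long-run behavior).** *There are equilibria $(\underline{\mathbf a},\overline{\mathbf b})$ and $(\overline{\mathbf a},\underline{\mathbf b})$ such that every limit point of every trajectory of (1) satisfies $\underline{\mathbf a}\le\mathbf a\le\overline{\mathbf a}$ and $\underline{\mathbf b}\le\mathbf b\le\overline{\mathbf b}$. If $S$ is strictly decreasing on $\mathbb R$ and $\sum_ic_i\ne\sum_jd_j$, the equilibrium is unique and globally attractive.*

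All remaining results hold for every equilibrium.

The *benchmark market* has

$$M=N=n,\qquad x_i=y_i=\lambda i/n,\qquad c_i=1+\epsilon,\qquad d_j=1,$$

with $\lambda>0$ and $0<\epsilon\le1$. We put $R=Kn$ and measure polarization by

$$\Pi=\frac1{n^2}\sum_{i,j}\operatorname{sign}(\hat a_i-\hat b_j).$$

Thus $\Pi=1$ means that every male is less selective than every female. When $\Pi=0$, neither member of a random pair is more likely to be the selective one. For $\lambda=0$ and $R>1$, the original result gives $\Pi=1$ for every $\epsilon>0$.

**Theorem 2.2 (Finite markets, arbitrary tastes).** *Consider the benchmark market with any continuous $S$, and let $2/R<\gamma<1/4$.*

1. *If $\lambda\le q\big(2/(\gamma R)\big)-q\big(1/\sqrt{2R}\big)$, then $\Pi\ge1-6\gamma$.*
2. *With $w=q(\gamma/R)-q\big(\sqrt{2/(\gamma R)}\big)$,*
$$|\Pi|\le9\Big(\frac w\lambda+8\gamma+\epsilon+\frac1n\Big).$$

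Both parts compare $\lambda$ with essentially the same quantity: the gap between the best of $R$ taste draws and the best of $\sqrt R$ draws. To obtain exact answers we pass to large markets, where we also allow heterogeneous targets.

**Assumption 2.3 (Large markets).** Markets are indexed by $n\to\infty$, with $R=Kn\to\infty$ and $\sum_ic_i>\sum_jd_j$. For a fixed $A\ge1$, the numbers $M/n$, $N/n$, $c_i$ and $d_j$ lie in $[1/A,A]$. Attractiveness lies in fixed intervals, $x_i\in[0,\lambda]$ and $y_j\in[0,\lambda']$. Finally,

$$\frac1n\sum_ic_i\delta_{x_i}\to\mu,\qquad \frac1n\sum_jd_j\delta_{y_j}\to\nu$$

weakly, where $\mu$ and $\nu$ have continuous positive densities on these intervals.

No lower bound is placed on the excess $\sum_ic_i-\sum_jd_j$. Matching demand from the top down defines $x_0\in[0,\lambda)$ and an increasing $C^1$ bijection $Y:[x_0,\lambda]\to[0,\lambda']$ through

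$$\mu[x,\lambda]=\nu[Y(x),\lambda'].$$

Let $X=Y^{-1}$ and $T=q(1/R)$. A statement holds for *most* agents of a given kind if it holds, with uniform error terms, for all but $o(n)$ of them.

We say that $S$ has *index* $\beta\in[0,\infty]$ if, for every $u>0$,

$$\frac{V(s+u)}{V(s)}\to e^{\beta u}\qquad\text{as } s\uparrow\sup\{s:S(s)>0\}.$$

Gaussian, logistic, exponential and Pareto tastes have index $0$. The law $S(s)=\exp(-e^{\beta s})$ has index $\beta$. Bounded tastes have index $\infty$.

**Theorem 2.4 (Three regimes).** *Under Assumption 2.3, let $S$ be fixed and have index $\beta$.*

1. *If $\beta=0$, then $\hat a_i=R^{-o(1)}$ and $\hat b_j=R^{-1+o(1)}$, uniformly over all agents. If moreover $V(s+1)-V(s)$ is bounded, then $\hat a_i$ is of order $1$ and $\hat b_j$ is of order $1/R$. If instead $V(s+u)-V(s)\to\infty$ as $s\to\infty$ for every $u>0$, then $\hat a_i\to0$ for most males with $x_i>x_0$.*

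2. *If $0<\beta<\infty$, let $\varphi$ solve*
$$\varphi'=\beta(1-\varphi)-\beta Y'\varphi,\qquad\varphi(x_0)=0 .$$
*Then most males with $x_i>x_0$, and most females, have*
$$\begin{aligned}\theta_i&=T+Y(x_i)+\beta^{-1}\log\varphi(x_i)+o(1),\\ \tau_j&=T+X(y_j)+\beta^{-1}\log\big(1-\varphi(X(y_j))\big)+o(1).\end{aligned}$$

3. *If $\beta=\infty$, the formulas in part 2 hold without the logarithmic terms.*

*In cases 2 and 3, most males with $x_i<x_0$ are non-selective.*

**Corollary 2.5 (Threshold for complete separation).** *In the benchmark market, fix $\lambda$ and a taste law of index $\beta$. Let $n,R\to\infty$ and $\epsilon\downarrow0$, at any relative speeds. Then*

$$\Pi\to1\iff\beta\lambda\le\log(1+\sqrt2),\qquad\qquad \Pi\to0\iff\beta=\infty .$$

*For $0<\beta<\infty$, most agents have*

$$\hat a_i=R^{-e^{-\beta\lambda}\sinh(\beta x_i)+o(1)},\qquad \hat b_j=R^{-e^{-\beta\lambda}\cosh(\beta y_j)+o(1)},$$

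*and*

$$\Pi\to1-\frac2{(\beta\lambda)^2}\operatorname{area}\big\{(x,y)\in[0,\beta\lambda]^2:\sinh x>\cosh y\big\}.\tag{2}$$

Part 2 of Theorem 2.4 is a special case of a result in which the taste law may vary with the market.

**Theorem 2.6 (Equilibrium profile).** *Under Assumption 2.3, allow $S$ to depend on $n$. Suppose that $V(T+u)/\log R\to v(u)$ for every real $u$, where $v:\mathbb R\to[0,\infty)$ is $C^1$ and $v(-\infty)=0$. Suppose also that $v'=p(v)$ for a continuous, strictly increasing $p$ with $p(0)=0$. Then*

$$\varphi'=p(1-\varphi)-Y'\,p(\varphi),\qquad\varphi(x_0)=0\tag{3}$$

*has a unique solution with values in $[0,1]$, and $0<\varphi<1$ on $(x_0,\lambda]$. Most males with $x_i>x_0$, and most females, have*

$$\begin{aligned}\theta_i&=T+Y(x_i)+v^{-1}(\varphi(x_i))+o(1),\\ \tau_j&=T+X(y_j)+v^{-1}\big(1-\varphi(X(y_j))\big)+o(1).\end{aligned}$$

*Most males with $x_i<x_0$ are non-selective.*

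### 2.3 Examples

#### 2.3.1 More encounters can remove polarization

Take the benchmark market with $n\to\infty$, $\epsilon\to0$ and tastes uniform on $[0,1]$, so that $q(\alpha)=1-\alpha$. Theorem 2.2 gives $\Pi\to1$ when $1\ll R\ll\lambda^{-2}$, and $\Pi\to0$ when $R\gg\max\{1,\lambda^{-2}\}$. With weak agreement, polarization thus appears at intermediate encounter rates and disappears at high ones. Without agreement, more encounters only strengthen it.

#### 2.3.2 The group in excess can be the more selective one

Keep uniform tastes and $M=N=n$. Fix targets $c_i=c>1$ and $d_j=1$, and spread attractiveness evenly over $[0,\lambda]$ for males and $[0,\lambda']$ for females, with $\lambda,\lambda'\le1$. Let $z$ be the fraction of an agent's own group that is more attractive. Theorem 2.4 gives, for most agents with $z<1/c$,

$$\hat a\to\frac1{\lambda'}\int_{Y(x)}^{\lambda'}(y-Y(x))\,dy=\frac{\lambda'(cz)^2}2,\qquad \hat b\to\frac{\lambda(z/c)^2}2 .$$

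At equal rank, the ratio $\hat a/\hat b$ tends to $c^4\lambda'/\lambda$, whereas it equals $R$ in the original model. If $\lambda>c^4\lambda'$, males are more selective at these ranks although they want more matches.

#### 2.3.3 The borderline case arises from familiar distributions

Suppose that appeal is the *product* of attractiveness $e^{x}$ and an exponential taste. Taking logarithms gives our model with $S(s)=\exp(-e^s)$, so $\beta=1$. In the setting of Corollary 2.5, separation is complete exactly when the most attractive agents are at most $1+\sqrt2$ times as attractive as the least.

Gaussian tastes reach the borderline when they are small compared with the spread of attractiveness. If their standard deviation is $\sigma/\sqrt{2\log R}$, Theorem 2.6 applies with $v(u)=(1+u/\sigma)_+^2$. Equation (3) becomes

$$\varphi'=\frac2\sigma\big(\sqrt{1-\varphi}-Y'\sqrt\varphi\big).$$

### 2.4 Extension with unbounded attractiveness

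With fixed Gaussian tastes and bounded attractiveness, any positive imbalance gives $\hat a_i=R^{-o(1)}$. When attractiveness is Gaussian too, this requires an almost linear excess of demand.

**Theorem 2.7 (Lower bound on the imbalance).** *Let $M=N=n$, $K=1$, $d_j=1$ and $c_i=1+\epsilon$, where $\epsilon\in(0,1]$ may depend on $n$. Let tastes be standard normal, with distribution function $\Phi$, and let $x_i=y_i=\lambda\Phi^{-1}(i/(n+1))$ for a fixed $\lambda>0$. Then most males have $\hat a_i=n^{-o(1)}$ if and only if $\epsilon=n^{-o(1)}$.*

*More precisely, fix $0<h<\min\{1,\lambda\}$, and put $\ell=\sqrt{2\log n}$ and $s_h=\sqrt{2h-h^2}$.*

1. *If $\epsilon\ge n^{-h^2/\lambda^2}$, most males have $\theta_i\le(s_h+o(1))\ell$ and most females have $\tau_j\ge(1-h-o(1))\ell$.*
2. *If $\epsilon\le n^{-h^2/\lambda^2}$, most males have $\theta_i\ge(s_h-h-o(1))\ell$.*

The two bounds on $\theta_i$ agree to leading order as $h\to0$.

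## 3 Proofs of mathematical results

### 3.1 Preliminaries

Let $P_j(a)$ be the probability that a male in state $a$ accepts female $j$, and define $Q_i(b)$ similarly. Each $P_j$ is non-decreasing, and $\frac1N\sum_jP_j(a)=a$. Hence $P_j$ is $N$-Lipschitz, with $P_j(0)=0$ and $P_j(1)=1$. The analogous statements hold for $Q_i$.

Since $m_{ij}=KP_j(a_i)Q_i(b_j)$, the vector field in (1) is Lipschitz. The projected system therefore has a unique forward solution from every initial state (Nagurney and Zhang, 1996, Theorem 2.5).

If $\sum_ic_i>\sum_jd_j$, then at every equilibrium some male $i_0$ is unsatisfied, and hence non-selective. When attractiveness is nonnegative and targets are at most $A$, this gives

$$K\sum_jS(\tau_j)\le K\sum_jS(\tau_j-x_{i_0})\le A.\tag{4}$$

This inequality is how an arbitrarily small imbalance enters the proofs.

### 3.2 Existence, uniqueness and global attractiveness

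*Proof of Proposition 2.1.* Let $F_i(a,\mathbf b)=K\sum_jP_j(a)Q_i(b_j)$ and $H_j(b,\mathbf a)=K\sum_iP_j(a_i)Q_i(b)$. Define

$$\mathcal A_i(\mathbf b)=\max\{a\in[0,1]:F_i(a,\mathbf b)\le c_i\},$$
$$\mathcal B_j(\mathbf a)=\min\big(\{1\}\cup\{b\in[0,1]:H_j(b,\mathbf a)\ge d_j\}\big).$$

Both maps are non-increasing. By Tarski's theorem, $\mathcal A\circ\mathcal B$ has a greatest fixed point $\overline{\mathbf a}$, which dominates every $\mathbf a$ with $\mathbf a\le\mathcal A(\mathcal B(\mathbf a))$. With $\underline{\mathbf b}=\mathcal B(\overline{\mathbf a})$, continuity of $F_i$ and $H_j$ shows that $(\overline{\mathbf a},\underline{\mathbf b})$ is an equilibrium.

For a trajectory, let $\mathbf a^+=\limsup\mathbf a(t)$ and $\mathbf b^-=\liminf\mathbf b(t)$, coordinatewise. If $\mathcal A_i(\mathbf b^-)<a\le1$, then $F_i(a,\mathbf b^-)>c_i$. For large $t$, the derivative of $a_i$ is therefore below a negative constant whenever $a_i(t)\ge a$. It follows that $\mathbf a^+\le\mathcal A(\mathbf b^-)$.

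Likewise, if $b<\mathcal B_j(\mathbf a^+)$, then $b<1$ and $H_j(b,\mathbf a^+)<d_j$, which gives $\mathbf b^-\ge\mathcal B(\mathbf a^+)$. Hence $\mathbf a^+\le\mathcal A(\mathcal B(\mathbf a^+))$, so $\mathbf a^+\le\overline{\mathbf a}$ and $\mathbf b^-\ge\underline{\mathbf b}$. Exchanging the groups gives the other equilibrium and the other bounds.

Now let $S$ be strictly decreasing, so that all $P_j$ and $Q_i$ are strictly increasing. Let $m$ and $m'$ be the matching rates at $(\overline{\mathbf a},\underline{\mathbf b})$ and $(\underline{\mathbf a},\overline{\mathbf b})$. Put $I=\{i:\underline a_i<\overline a_i\}$ and $J=\{j:\underline b_j<\overline b_j\}$. Males in $I$ are satisfied under $m'$, and females in $J$ are satisfied under $m$. Therefore

$$0\le\sum_{i\in I}\sum_j(m'_{ij}-m_{ij})+\sum_{j\in J}\sum_i(m_{ij}-m'_{ij})=\sum_{I\times J^c}(m'_{ij}-m_{ij})+\sum_{I^c\times J}(m_{ij}-m'_{ij}).$$

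Equilibrium acceptance probabilities are positive, so every term on the right is strictly negative. Both index sets must be empty. Thus either $I=J=\emptyset$, or $I$ and $J$ are the whole groups. In the second case,

$$\sum_ic_i=\sum_{i,j}m'_{ij}\le\sum_jd_j=\sum_{i,j}m_{ij}\le\sum_ic_i,$$

which is excluded. ∎

### 3.3 Finite markets

Write $C(u)=\frac1n\sum_{x_i\ge u}c_i$ and $D(u)=\frac1n\sum_{y_j\ge u}d_j$.

**Lemma 3.1.** *Suppose that $M/n$, $N/n$ and all targets lie in $[1/A,A]$. Let $A/R<\gamma<A^{-2}$, and set*

$$q^-=q\big(\sqrt{A/(\gamma R)}\big),\qquad q^+=q(\gamma/R),\qquad w=q^+-q^- .$$

*At equilibrium the following hold for every male $i$ and real $u$, and also with the groups exchanged.*

1. *If $\theta_i\le u+q^-$, then $D(u)\le C(x_i-w)+2A^2\gamma$.*
2. *If every female with $y_j>u$ has $\tau_j\ge x_i+q^+$, then $\theta_i<u+q^+$.*

*Proof.* 1. A female with $y_j\ge u$ and $\tau_j\le x_i+q^-$ has $m_{ij}\ge KS(q^-)^2=A/(\gamma n)$. There are therefore at most $\gamma n$ such females, with total demand at most $A\gamma n$.

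Every other female with $y_j\ge u$ is satisfied. She matches with males of attractiveness below $x_i-w$ at rate at most $KMS(q^+)\le A\gamma$. Summing over females gives $nD(u)\le A\gamma n+A^2\gamma n+nC(x_i-w)$.

2. If $\theta_i\ge u+q^+$, then in every pair $(i,j)$ one party accepts with probability at most $\gamma/R$. Male $i$ matches at rate at most $A\gamma<c_i$. This is impossible, since his standard exceeds $-\infty$. ∎

*Proof of Theorem 2.2.* We take $A=2$. In the benchmark market, both groups obtain their standards from their acceptance probabilities by the same non-increasing function. So $\theta_i<\tau_j$ implies $\hat a_i>\hat b_j$, and $\theta_i>\tau_j$ implies $\hat a_i<\hat b_j$.

*Part 1.* Let $q_1=q(2/(\gamma R))$. By (4), at most $\gamma n$ females have $\tau_j\le q_1$. A male with $\theta_i>q_1$ is satisfied, and he matches with the remaining females at rate at most $RS(q_1-\lambda)^2\le1/2$. He must therefore obtain rate at least $1/2$ from the females with $\tau_j\le q_1$, so there are at most $2\gamma n$ such males. All but a fraction $3\gamma$ of pairs thus have $\theta_i\le q_1<\tau_j$, and $\Pi\ge1-6\gamma$.

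*Part 2.* Put $\Delta=w/\lambda+8\gamma+\epsilon+1/n$. We have $C(u)\ge D(u)\ge1-u/\lambda$ for $u\in[0,\lambda]$, and $C(u)\le1-u/\lambda+1/n+\epsilon$ for all $u\le\lambda$. By Lemma 3.1(1), an agent of attractiveness $x$ can have standard at most $u+q^-$, with $u\in[0,\lambda]$, only if $u\ge x-\lambda\Delta$. Hence every agent with $x>\lambda\Delta$ has standard at least $q^-+x-\lambda\Delta$.

Since $w\le\lambda\Delta$, Lemma 3.1(2) now applies with $u=x+2\lambda\Delta$. It shows that every agent has standard below $q^-+x+3\lambda\Delta$.

Consequently, whenever $|x_i-y_j|>4\lambda\Delta$, the more attractive of the two agents is strictly more selective. These pairs cancel in $\Pi$. The other pairs form a fraction at most $8\Delta+1/n\le9\Delta$. ∎

### 3.4 Equilibrium profile

*Proof of Theorem 2.6.* We have $v(0)=1$. The equation $v'=p(v)$ shows that $v$ is convex and non-decreasing, and strictly increasing where it is positive. Extend it by $v(\infty)=\infty$.

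**Step 1: limiting measures.** Consider

$$\frac1n\sum_ic_i\delta_{(x_i,\theta_i-T)},\qquad \frac1n\sum_jd_j\delta_{(y_j,\tau_j-T)},\qquad \frac1n\sum_{i,j}m_{ij}\delta_{(x_i,\theta_i-T,y_j,\tau_j-T)}.$$

With the centered standards ranging over $[-\infty,\infty]$, these are bounded measures on compact spaces. Pass to a subsequence along which they converge weakly to $\bar\mu$, $\bar\nu$ and $\pi$. It suffices to identify the limits. Write their coordinates as $(x,\theta,y,\tau)$, and let $\pi_1,\pi_2$ be the male and female marginals of $\pi$. We claim:

- **(a)** $v(\theta-y)+v(\tau-x)\ge1$ on $\operatorname{supp}\bar\mu\times\operatorname{supp}\bar\nu$.
- **(b)** $v(\theta-y)+v(\tau-x)\le1$ on $\operatorname{supp}\pi$.
- **(c)** $\bar\mu-\pi_1$ and $\bar\nu-\pi_2$ are nonnegative and are carried by $\{\theta=-\infty\}$ and $\{\tau=-\infty\}$, respectively.
- **(d)** $\tau\ge0$ on $\operatorname{supp}\bar\nu$.

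If (a) failed, monotonicity of $V$ and continuity of $v$ would give $\delta>0$ and two neighborhoods, each containing order $n$ agents, between which $m_{ij}\ge KR^{-1+\delta}$ for large $n$. These agents would exceed their targets.

If (b) failed at a point, then $m_{ij}\le KR^{-1-\delta}$ on a neighborhood of it. The mass of that neighborhood would be at most $A^2R^{-\delta}\to0$, so the point would not be in the support.

Property (c) holds for each $n$, and it passes to the limit because the two sets are closed.

For (d), inequality (4) bounds the number of females with $\tau_j\le T-\delta$ by $An/(RS(T-\delta))=nR^{v(-\delta)-1+o(1)}$. This is $o(n)$ for each $\delta>0$.

**Step 2: who is matched.** By (c) and (d), $\pi_2=\bar\nu$. Call a point of $\operatorname{supp}\pi$ a *couple*. Every couple satisfies (a) with equality, so it has $\theta\le y$ and $\tau\le x$.

If $(x,-\infty)\in\operatorname{supp}\bar\mu$, then (a) gives

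$$x\le\tau'\le x'\quad\text{for every couple }(x',\theta',y',\tau').\tag{5}$$

Thus $\bar\mu-\pi_1$ lies weakly below all couples in attractiveness. The mass of $\pi$ equals that of $\nu$, so the $x$-marginal of $\pi$ is $\mu$ restricted to $[x_0,\lambda]$.

If $x_0>0$, then $(x_0,-\infty)\in\operatorname{supp}\bar\mu$ and (5) applies. If $x_0=0$, we use (d). In either case every couple satisfies

$$x_0\le\tau\le x.\tag{6}$$

Also by (5), couples with $x>x_0$ have finite $\theta$. For such a couple, write $s=\theta-y$ and $r=\tau-x$. Then $s,r\le0$ and $v(s)+v(r)=1$.

**Step 3: sorting.** Suppose that two couples have $x_0<x<x'$ and $y>y'$. Put $k=x'-x$ and $l=y-y'$. Applying (a) after exchanging partners gives

$$v(s+l)+v(r'+k)\ge1,\qquad v(s'-l)+v(r-k)\ge1.\tag{7}$$

Both terms in the second inequality are below $1$, so both are positive. Hence $v(r-k)<v(r)$, which forces $v(s'-l)>v(s)$ and so $s'-l>s$. In the same way, $r-k>r'$. Since $v'=p(v)$ and $p$ is strictly increasing,

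$$v(s+l)-v(s)<v(s')-v(s'-l),\qquad v(r'+k)-v(r')<v(r)-v(r-k).$$

The four terms in (7) therefore sum to less than $v(s)+v(s')+v(r)+v(r')=2$, a contradiction.

The matching is thus monotone. A couple with $x>x_0$ has $\mu(x,\lambda]\le\nu[y,\lambda']$ and $\mu(x_0,x)\le\nu[0,y]$, so $y=Y(x)$. By compactness, every $x\in(x_0,\lambda]$ belongs to some couple.

**Step 4: the differential equation.** Take two couples with $x_0<x\le x'$. Now put $k=x'-x$ and $l=Y(x')-Y(x)$. Exchanging partners gives $v(s-l)+v(r'+k)\ge1$ and $v(s'+l)+v(r-k)\ge1$. These rearrange to

$$\begin{aligned}v(s')-v(s)&\le[v(r'+k)-v(r')]-[v(s)-v(s-l)],\\ v(s')-v(s)&\ge[v(r)-v(r-k)]-[v(s'+l)-v(s')].\end{aligned}\tag{8}$$

Taking $k=0$ shows that $v(s)$ depends only on $x$. Call it $\varphi(x)$.

The derivative of $v$ is bounded and uniformly continuous on $(-\infty,\max\{\lambda,\lambda'\}]$. So (8) shows that $\varphi$ is Lipschitz. Dividing by $k$ and letting $k\to0$ from either side gives

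$$\varphi'=p(1-\varphi)-Y'p(\varphi).$$

By (6), $1-\varphi(x)\ge v(x_0-x)$, so $\varphi(x)\to0$ as $x\downarrow x_0$. Hence $\varphi$ solves (3).

The right side of (3) decreases in $\varphi$. The squared difference of two solutions is therefore non-increasing, which proves uniqueness. The right side is positive at $\varphi=0$ and negative at $\varphi=1$, so a solution with values in $[0,1]$ cannot take either value at a point $x>x_0$. We may therefore invert $v$ and obtain $s=v^{-1}(\varphi)$ and $r=v^{-1}(1-\varphi)$.

Thus $\bar\nu$, and the part of $\bar\mu$ with $x>x_0$, are carried by the graphs of the continuous functions in the theorem. These do not depend on the subsequence. Since targets are at least $1/A$, the formulas hold for most agents.

Finally, males with $x_i<x_0$ have total matching rate $o(n)$. Only $o(n)$ of them can be satisfied, and the others are non-selective. ∎

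### 3.5 The three regimes

*Proof of Theorem 2.4.*

*Part 1.* Since $\beta=0$, the function $S$ is positive everywhere. Let $\Lambda=\max\{\lambda,\lambda'\}$ and

$$\Gamma=\sup_{s\le T}\,[V(s+\Lambda)-V(s)].$$

For each $\eta>0$ we have $V(s+\Lambda)-V(s)\le\eta V(s)+O_\eta(1)$. Therefore $\Gamma=o(\log R)$. Considering $s\le T$ and $s>T$ separately gives

$$S(s)\le e^{\Gamma}S(s+\Lambda)+1/R\qquad\text{for all }s.$$

Let $Z_i=K\sum_jS(\tau_j-x_i)$ be the rate at which male $i$ is accepted. By (4), $Z_i\le Ae^\Gamma+A\le2Ae^\Gamma$. If $i$ is satisfied, then $1/A\le Z_iS(\theta_i-\Lambda)$. For large $n$ this gives

$$S(\theta_i-\Lambda)\ge\frac{e^{-\Gamma}}{2A^2}>\frac1R .$$

So $\theta_i-\Lambda\le T$, and hence $S(\theta_i)\ge\kappa:=e^{-2\Gamma}/(2A^2)$. Unsatisfied males accept everyone. Thus every male accepts every female with probability at least $\kappa$, and $\hat a_i\ge\kappa$.

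It follows that $KM\kappa\hat b_j\le d_j$, so $\hat b_j\le A^2/(\kappa R)<1$ for large $n$. Every female is therefore satisfied, which gives $\hat b_j\ge d_j/(KM)\ge1/(A^2R)$. This proves the first claim. If $V(s+1)-V(s)$ is bounded, then so is $\Gamma$, which proves the second.

For the third claim, note that $\min_j\tau_j\to\infty$. Suppose that, along a subsequence, some male with $x_i\ge x_0+2\delta$ has $\theta_i$ bounded above. Then $Z_i\le A/S(\theta_i)=O(1)$. Since $S(s+\delta)/S(s)\to0$, we get $Z_k\to0$ uniformly over males with $x_k\le x_0+\delta$. All females are satisfied, so $\nu[0,\lambda']\le\mu[x_0+\delta,\lambda]$. This contradicts the definition of $x_0$. Hence $\theta_i\to\infty$ and $\hat a_i\to0$, uniformly over $x_i\ge x_0+2\delta$.

*Part 2.* Apply Theorem 2.6 with $v(u)=e^{\beta u}$ and $p(\varphi)=\beta\varphi$.

*Part 3.* Use Lemma 3.1 with $\gamma=1/\log R$. Then $V(q^+)/V(q^-)\to2$, whereas $V(q^-+u)/V(q^-)\to\infty$ for every $u>0$. Hence $w\to0$ and $q^\pm=T+o(1)$. The functions $C$ and $D$ converge uniformly to the upper tails of $\mu$ and $\nu$.

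Fix a small $\delta>0$ and $0<\eta<Y(x_0+\delta)$. Suppose that a male with $x_i\ge x_0+\delta$ has $\theta_i\le q^-+Y(x_i)-\eta$. Lemma 3.1(1) then gives

$$\nu[Y(x_i)-\eta,\lambda']\le\mu[x_i,\lambda]+o(1).$$

This is false for large $n$, because $\nu$ has a positive density. So $\theta_i\ge T+Y(x_i)-o(1)$, uniformly over $x_i\ge x_0+\delta$. The same argument gives $\tau_j\ge T+X(y_j)-o(1)$, uniformly over $y_j\ge\delta$.

For large $n$, every female with $y_j>Y(x_i)+\eta$ therefore has $\tau_j\ge x_i+q^+$. Lemma 3.1(2) gives $\theta_i<q^++Y(x_i)+\eta$, and the upper bound for females follows in the same way. Letting $\eta$ and $\delta$ tend to zero proves the formulas.

Males with $x_i\ge x_0+\delta$ are satisfied. They leave at most $(\mu[x_0,x_0+\delta]+o(1))n$ of female demand to the other males. As $\delta$ is arbitrary, only $o(n)$ males below $x_0$ are satisfied. ∎

*Proof of Corollary 2.5.* Here $x_0=0$ and $Y(x)=x$. By Theorem 2.4, $\Pi=1$ for large $n$ if $\beta=0$, and $\Pi\to0$ if $\beta=\infty$.

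For $0<\beta<\infty$ we have $\varphi(x)=(1-e^{-2\beta x})/2$. So most agents have

$$e^{\beta(\theta_i-T)}=\sinh(\beta x_i)+o(1),\qquad e^{\beta(\tau_j-T)}=\cosh(\beta y_j)+o(1).$$

The curve $\sinh x=\cosh y$ has zero area, which gives (2). The region in (2) has zero area exactly when $\sinh(\beta\lambda)\le1$, that is, when $\beta\lambda\le\log(1+\sqrt2)$. It is contained in $\{x>y,\ \sinh x>1\}$, so the limit in (2) is always positive.

The formula for $\hat a_i$ follows by letting $n\to\infty$ and then $\delta\to0$ in

$$\frac\delta\lambda\,S(\theta_i-\lambda+\delta)\le\hat a_i\le S(\theta_i-\lambda).$$

The formula for $\hat b_j$ follows in the same way. ∎

### 3.6 Gaussian attractiveness

*Proof of Theorem 2.7.* We use two Gaussian tail estimates. For fixed $u>0$, $S(u\ell)=n^{-u^2+o(1)}$. For fixed $0<u<\lambda$, each group has $n^{1-u^2/\lambda^2+o(1)}$ agents with attractiveness below $-u\ell$, and equally many above $u\ell$. Note also that $s_h^2+(1-h)^2=1$.

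*Part 1.* Fix $s>s_h$ and a small $\delta>0$. Unmet male demand is at least $\epsilon n$, so at least $\epsilon n/2$ males are non-selective. For large $n$, one of them has $x_i\ge-(h+\delta)\ell$. Every female with $\tau_j\le(1-h-2\delta)\ell$ matches with him at rate at least $n^{-(1-\delta)^2+o(1)}$. His total rate is at most $2$, so there are $o(n)$ such females. This proves the claim about females.

Set these females aside, together with the $o(n)$ agents whose attractiveness exceeds $\delta\ell$. A remaining male with $\theta_i\ge s\ell$ matches with the remaining females at rate at most

$$n^{1-(s-\delta)^2-(1-h-3\delta)^2+o(1)},$$

which tends to zero if $\delta$ is small enough. He is satisfied, so he obtains rate at least $1/2$ from the females set aside. Their total demand is $o(n)$, so there are $o(n)$ such males.

*Part 2.* Fix $0<s<s_h-h$, and choose $0<\delta<h$ with

$$(s+h)^2+(1-h+3\delta)^2<1 .$$

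Suppose that, along a subsequence, a positive fraction of males have $\theta_i\le s\ell$. All but $o(n)$ of them have $x_i\ge-\delta\ell$. A female with $y_j\ge-h\ell$ and $\tau_j\le(1-h+2\delta)\ell$ would match with them at rate at least

$$n^{1-(s+h)^2-(1-h+3\delta)^2+o(1)}\to\infty .$$

So every female with $y_j\ge-h\ell$ has $\tau_j>(1-h+2\delta)\ell$ and is satisfied.

Let $k=n^{1-(h-\delta)^2/\lambda^2+o(1)}$ be the number of males with $x_i<-(h-\delta)\ell$. Each of them matches with these females at rate at most $nS((1+\delta)\ell)=o(1)$. There are $n-o(k)$ such females, and $\epsilon n=o(k)$. Counting their matches gives

$$n-o(k)\le(1+\epsilon)(n-k)+o(k)\le n-k+o(k),$$

a contradiction.

*The equivalence.* If $\epsilon=n^{-o(1)}$, part 1 applies for every small $h$, so most males have $\theta_i\le o(\ell)$. At least half of the females have $y_j\ge0$, and hence $\hat a_i\ge S(\theta_i)/2=n^{-o(1)}$.

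Otherwise, part 2 applies along a subsequence for some $h$. Since $s_h>h$, most males then have $\theta_i\ge2u\ell$ for some fixed $u\in(0,\lambda)$. Splitting the females at attractiveness $u\ell$ gives $\hat a_i\le n^{-u^2+o(1)}+n^{-u^2/\lambda^2+o(1)}$. ∎

## 4 Discussion

The feedback mechanism of Gelastopoulos extends well beyond uncorrelated preferences, but its reach has a definite limit. In the benchmark market, the relevant quantity is how much better the best of $R$ private impressions is than the best of $\sqrt R$. When this gain exceeds the spread of attractiveness, group membership determines selectivity. When it is much smaller and the imbalance is slight, an agent's place in the shared ranking does. Among fixed laws with a tail index, the gain has a finite positive limit exactly for doubly exponential tails.

The solution on this boundary suggests an empirical test. In the setting of Corollary 2.5, the standards of a female and a male of equal attractiveness $x$ differ by $\beta^{-1}\log\coth(\beta x)$ in the limit. An asymmetry produced by a small imbalance should then be largest among the least attractive agents and fade exponentially toward the top. Section 2.3.2 shows that asymmetry can also come from unequal agreement within the two groups. The more selective group need not be the one with lower demand.

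The results have several limitations. We use expected matching rates, independent tastes and one taste law for both groups. The large-market theorems give no rates of convergence, and for unbounded tastes convergence may be slow because the natural parameter is $\log R$. We prove uniqueness only when $S$ is strictly decreasing, although the other results hold for all equilibria. For Gaussian attractiveness and a polynomially small imbalance, the exact limit of the typical standard $\theta_i/\ell$ remains open.
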